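# Nearly Matching Bounds on the Number of Jacobian–Vector Products for Solving Uniformly Nonsingular Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how many residual evaluations and products with the Jacobian and its transpose are needed to solve $F(x)=0$ in arbitrarily high dimension. The Jacobian is assumed to be $L$-Lipschitz and to have full row rank, with singular values in $[\sigma,M]$ everywhere. Put $\kappa=M/\sigma$ and $h=L\|F(x_0)\|/\sigma^2$. We give a conjugate gradient method, using none of these constants, that reduces the residual by a factor $\varepsilon$ in $O(h+\kappa\sqrt h+\kappa\log(1/\varepsilon))$ operations and converges quadratically. For $1\leqslant h\leqslant\kappa^2$ we prove that this cost is optimal among deterministic algorithms. The lower bound matches it up to a constant when underdetermined systems are admitted, and up to a factor $O(\log^3(2h))$ for square systems. The square case rests on a tree construction of a hard mapping whose Jacobian is uniformly invertible on the whole space.

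**Keywords** Nonlinear systems · Conjugate gradient · Newton–Krylov method · Oracle complexity · Lower bounds

## 1 Introduction

We consider the nonlinear system

$$F(x)=0, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is continuously differentiable and $m\leqslant n$. The square case $m=n$ is the main one. Norms are Euclidean or spectral, and $c,C$ denote positive absolute constants that may change from line to line.

**Assumption 1.1** There are $\sigma,M,L>0$ such that, for all $x,y\in\mathbb R^n$ and $w\in\mathbb R^m$,

$$\sigma\|w\|\leqslant\|F'(x)^{\mathrm T}w\|\leqslant M\|w\|,\qquad \|F'(x)-F'(y)\|\leqslant L\|x-y\|.$$

Given a starting point $x_0$, the difficulty of (1.1) is described by the condition number and the Kantorovich number,

$$\kappa=\frac M\sigma,\qquad h=\frac{L\|F(x_0)\|}{\sigma^2}.$$

We enlarge $M$ if necessary so that $\kappa\geqslant2$.

Each source of difficulty is understood separately. Nesterov's modified Gauss–Newton method [13] reaches the region of quadratic convergence after $O(h)$ linearizations. Yudin and Gasnikov [16] showed, for Jacobians of uniformly full row rank, that this is optimal among methods whose iterates lie in the span of the observed Jacobian rows. A linear system requires on the order of $\kappa\log(1/\varepsilon)$ products with the matrix and its transpose. This is due to Nemirovsky [12] for deterministic algorithms, and to Dereziński, Epperly and Meyer [4] for randomized ones.

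For a large nonlinear system, the relevant cost is the total number of products over all linearizations. The usual analysis of inexact Newton methods [3, 6] multiplies the two counts, which gives $O(\kappa h)$ products to halve the residual. The separate lower bounds leave room for a cost as low as $\kappa+h$.

Jia, Wang and Zhu [8] proposed to let the nonlinear problem decide how long the inner iteration runs. They apply conjugate gradient and Lanczos recurrences to the model of the merit function,

$$f(x)=\tfrac12\|F(x)\|^2,\qquad \psi_k(v)=\tfrac12\|F_k+J_kv\|^2,\qquad F_k=F(x_k),\quad J_k=F'(x_k),$$

and compare actual with predicted reduction at every vertex of the conjugate gradient path [1, 14]. Their analysis is asymptotic and does not count inner steps. We show that this idea, with the reductions measured on a logarithmic scale, gives an essentially optimal method.

A *query* submits a triple $(x,v,w)$ and receives

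$$F(x),\qquad F'(x)v,\qquad F'(x)^{\mathrm T}w.$$

Let $Q(\kappa,h,\varepsilon)$ be the least number of queries with which a deterministic algorithm can always return a point satisfying $\|F(x)\|\leqslant\varepsilon\|F(x_0)\|$. The worst case is taken over all dimensions $m\leqslant n$ and all problems that satisfy Assumption 1.1 with condition number at most $\kappa$ and Kantorovich number at most $h$. The algorithm may know $\sigma,M,L$ and use unlimited memory and arithmetic. Define $Q_{\rm sq}$ in the same way with $m=n$.

**Theorem 1.2** *Let $\kappa\geqslant2$, $1\leqslant h\leqslant\kappa^2$ and $0<\varepsilon\leqslant\frac12$. Then*

$$c\,\kappa\Big(\sqrt h+\log\frac1\varepsilon\Big)\leqslant Q(\kappa,h,\varepsilon)\leqslant C\,\kappa\Big(\sqrt h+\log\frac1\varepsilon\Big), \tag{1.2}$$

$$c\,\kappa\Big(\frac{\sqrt h}{\log^3(2h)}+\log\frac1\varepsilon\Big)\leqslant Q_{\rm sq}(\kappa,h,\varepsilon)\leqslant C\,\kappa\Big(\sqrt h+\log\frac1\varepsilon\Big). \tag{1.3}$$

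*The upper bounds are attained by an algorithm that stores a fixed number of vectors and does not use $\sigma$, $M$ or $L$.*

For example, when $h=\kappa$, halving the residual of a square system takes $\kappa^{3/2}$ queries up to logarithms. The lower bounds cover every deterministic use of nonmonotone line searches, Krylov recycling, quasi-Newton updates or Anderson acceleration. The restriction $h\leqslant\kappa^2$ means $L\|F(x_0)\|\leqslant M^2$, so that the bound on the Gauss–Newton part of $\nabla^2f$ dominates the bound on the remaining part.

The main contribution is the lower bound in (1.3). Hard functions for minimization, such as those of Carmon et al. [2] or, under the Polyak–Łojasiewicz inequality, of Yue, Fang and Lin [17], do not supply it. Such a function gives one equation, and padding it with zero rows makes the Jacobian singular. The remaining equations must make the Jacobian uniformly invertible at every point without revealing the solution. We use the zero-chain technique of [2], and the insertion of linear chains between nonlinear links that is familiar from min–max lower bounds [9]. The tree construction that provides the remaining equations is, to our knowledge, new.

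For the upper bound, the closest works are those of Drusvyatskiy and Paquette [5] and Marumo, Okuno and Takeda [11], who solve damped subproblems by accelerated gradient methods. With damping of order $L\|F_k\|$, as in [11], a subproblem costs about $\kappa/\sqrt h$ products up to a logarithm. The exponent of $h$ in our upper bound can therefore be anticipated from their work. We obtain it without that logarithm and without damping or forcing terms. Lim and Roosta [10] also monitor the objective inside a Krylov solver, for convex minimization.

Section 2 states the algorithm, and Sect. 3 proves its convergence and bounds its cost. Section 4 develops the lower bound technique and proves (1.2). Section 5 treats square systems, and Sect. 6 lists what remains open.

## 2 Algorithm

The inner iteration is the conjugate gradient method for $\psi_k$. It continues as long as

$$\log f(x_k)-\log f(x_k+v)\geqslant\tfrac12\big[\log f(x_k)-\log\psi_k(v)\big].$$

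This is a logarithmic form of test (2.3) of [8]. As printed, step 5 of [8] continues when the test fails, whereas the proof of Theorem 4.2 there continues when it holds. We follow the second reading. The logarithms prevent the linear systems from being solved to needless accuracy near a root.

### 2.1 Algorithm RCG (Ratio-Tested Conjugate Gradients)

**Initialization Step**

Given $x_0$ and $\varepsilon$, set $k=0$ and $\Delta=\|F_0\|$. The algorithm stops, in whichever step it may be, as soon as it evaluates $F$ at a point $x$ with $\|F(x)\|\leqslant\varepsilon\|F_0\|$.

**Main Step**

1. Set $v_0=0$, $r_0=F_k$, $g_0=J_k^{\mathrm T}r_0$, $d_0=-g_0$ and $i=0$.
2. Compute
$$\lambda_i=\frac{\|g_i\|^2}{\|J_kd_i\|^2},\qquad v_{i+1}=v_i+\lambda_id_i,\qquad r_{i+1}=r_i+\lambda_iJ_kd_i,$$
$$g_{i+1}=J_k^{\mathrm T}r_{i+1},\qquad d_{i+1}=-g_{i+1}+\frac{\|g_{i+1}\|^2}{\|g_i\|^2}d_i,$$
and increase $i$ by one.
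3. Return to step 2 if
$$\|F(x_k+v_i)\|^2\leqslant\|F_k\|\,\|r_i\|. \tag{2.1}$$
4. Put $P=\|F_k\|-\|r_i\|$ and $t=\min\{\Delta,P\}$. As long as
$$\|F(x_k+(t/P)v_i)\|\leqslant\|F_k\|-t/2 \tag{2.2}$$
fails, halve $t$ and then set $\Delta=t$.
5. Let $x_{k+1}$ be whichever of $x_k+v_{i-1}$ and $x_k+(t/P)v_i$ has the smaller residual norm. Double $\Delta$, increase $k$ by one and go to step 1.

### 2.2 Properties of the Algorithm

Assumption 1.1 is in force here and in Sect. 3. We use two standard properties of conjugate gradients [7]. The vectors $g_i$ are mutually orthogonal. Also, $r_i=F_k+J_kv_i$, and $v_i$ minimizes $\|F_k+J_kv\|$ over

$$\mathcal K_i=\operatorname{span}\{(J_k^{\mathrm T}J_k)^jg_0:0\leqslant j<i\}.$$

Since $J_k$ has full row rank, $\|r_i\|$ decreases strictly and vanishes after at most $m$ steps. If $r_i=0$ and (2.1) holds, the algorithm has found a root and stopped. Hence the inner loop is well defined and finite, and $P>0$.

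The first estimate below is a relative of Yuan's theorem [15] that truncated conjugate gradients achieve half the optimal trust-region decrease.

**Lemma 2.1** *The inner iterates satisfy*

$$\|v_i\|\leqslant\frac2\sigma\big(\|F_k\|-\|r_i\|\big),\qquad \|r_i\|\leqslant\frac{\|F_k\|}{\cosh(2i/\kappa)}. \tag{2.3}$$

*Proof* Suppose $g_i\neq0$ and put $S=\sum_{j\leqslant i}\|g_j\|^{-2}$. The recurrence gives $d_i=-\|g_i\|^2\sum_{j\leqslant i}g_j/\|g_j\|^2$, so $\|d_i\|=\|g_i\|^2\sqrt S$. The convex combination $\bar v=S^{-1}\sum_{j\leqslant i}v_j/\|g_j\|^2$ lies in $\mathcal K_i$. Therefore

$$\frac{\|g_i\|^2}{\|d_i\|}=S^{-1/2}=\|J_k^{\mathrm T}(F_k+J_k\bar v)\|\geqslant\sigma\|F_k+J_k\bar v\|\geqslant\sigma\|r_i\|.$$

It follows that

$$\|r_i\|^2-\|r_{i+1}\|^2=\lambda_i\|g_i\|^2\geqslant\sigma\|r_i\|\,\|v_{i+1}-v_i\|.$$

Dividing by $\|r_i\|+\|r_{i+1}\|\leqslant2\|r_i\|$ and summing proves the first estimate.

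Next, $r_i$ has the least norm among the vectors $\pi(J_kJ_k^{\mathrm T})F_k$, where $\pi$ is a polynomial of degree at most $i$ with $\pi(0)=1$. The scaled Chebyshev polynomial for $[\sigma^2,M^2]$ gives the factor $1/\cosh(i\log\frac{\kappa+1}{\kappa-1})$, and $\log\frac{\kappa+1}{\kappa-1}\geqslant2/\kappa$. □

Write $h_k=L\|F_k\|/\sigma^2$, so that $h_0=h$.

**Lemma 2.2** *In step 4, let $\eta=\|r_i\|/\|F_k\|$. Then*

$$\frac{\|F(x_k+v_i)\|}{\|F_k\|}\leqslant\eta+2h_k(1-\eta)^2,\qquad \sqrt\eta<4h_k(1-\eta). \tag{2.4}$$

*Throughout the run, $\Delta\geqslant\min\{\|F_0\|,\sigma^2/(8L)\}$. The accepted value of $t$ satisfies $t\geqslant\min\{P,\sigma^2/(8L)\}$.*

*Proof* For $0\leqslant t\leqslant P$, convexity of the norm, the Lipschitz condition and (2.3) give

$$\|F(x_k+(t/P)v_i)\|\leqslant\|F_k\|-t+\frac{2L}{\sigma^2}t^2. \tag{2.5}$$

The case $t=P$ is the first part of (2.4). Since (2.1) has failed, $\sqrt\eta-\eta<2h_k(1-\eta)^2$. Division by $1-\sqrt\eta$ gives the second part.

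By (2.5), test (2.2) holds whenever $t\leqslant\sigma^2/(4L)$. So every value assigned to $\Delta$ in step 4 exceeds $\sigma^2/(8L)$. Finally, the accepted $t$ equals $\min\{\Delta,P\}$ for the current $\Delta$, and $P\leqslant\|F_k\|\leqslant\|F_0\|$. □

## 3 Global and Local Convergence Analysis

Call an iteration *completed* if it produces $x_{k+1}$ without the algorithm stopping.

**Theorem 3.1** *Under Assumption 1.1, every completed iteration satisfies*

$$\|F_{k+1}\|\leqslant\Big(1-\min\Big\{\frac38,\frac1{16h_k}\Big\}\Big)\|F_k\|, \tag{3.1}$$

$$\|F_{k+1}\|\leqslant\frac{4L}{\sigma^2}\|F_k\|^2\qquad\text{if }h_k\leqslant\frac18. \tag{3.2}$$

*With $\varepsilon=0$, either the algorithm stops at a root, or $x_k$ converges to a root $x_*$ with $\|x_k-x_*\|\leqslant4\|F_k\|/\sigma$.*

*Proof* If $\eta<1/4$, then $1-\eta>3/4$. Otherwise (2.4) gives $1-\eta>1/(8h_k)$. Since $P=(1-\eta)\|F_k\|$, Lemma 2.2 shows that $t/\|F_k\|\geqslant\min\{3/4,1/(8h_k)\}$. Now (3.1) follows from (2.2).

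If $h_k\leqslant1/8$, then $P\leqslant\sigma^2/(8L)$, so $t=P$ is accepted. By (2.4), $\|F_{k+1}\|/\|F_k\|\leqslant16h_k^2+2h_k\leqslant4h_k$, which is (3.2).

The vertex $v_{i-1}$ satisfies (2.1), trivially so if $i=1$. Hence $\|F(x_k+v_{i-1})\|\leqslant\frac12(\|F_k\|+\|r_{i-1}\|)$. Together with (2.2) and (2.3), this shows that either choice in step 5 gives

$$\|x_{k+1}-x_k\|\leqslant\frac4\sigma\big(\|F_k\|-\|F_{k+1}\|\big).$$

In an infinite run $\|F_k\|\to0$ by (3.1), and summation proves the last claim. □

The next theorem charges the inner steps to the reduction they produce.

**Theorem 3.2** *Under Assumption 1.1, and for $0<\varepsilon\leqslant\frac12$, Algorithm RCG starts $K\leqslant22h+\log_2\log_2(1/\varepsilon)+3$ iterations and performs at most*

$$K+\kappa\Big(12\sqrt h+8\log\frac1\varepsilon\Big)$$

*conjugate gradient steps. It uses $O(h+\kappa\sqrt h+\kappa\log(1/\varepsilon))$ queries in total.*

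*Proof* While $h_k>1/8$, (3.1) gives $h_{k+1}\leqslant h_k-3/64$. So there are at most $22h+1$ such iterations. Number the later ones by $j=0,1,\dots$. By (3.2), iteration $j$ multiplies the residual norm by at most $2^{-2^j}$ if it is completed. It can therefore be completed only if $j<\log_2\log_2(1/\varepsilon)$. This bounds $K$.

Consider a completed iteration with $i_k$ inner steps, and put $\gamma_k=\log(\|F_k\|/\|F_{k+1}\|)$. Step 5, test (2.1) at $v_{i_k-1}$ and (2.3) give $\cosh(2(i_k-1)/\kappa)\leqslant e^{2\gamma_k}$. For $y\geqslant0$,

$$\operatorname{arccosh}(e^y)=y+\log\big(1+\sqrt{1-e^{-2y}}\big)\leqslant y+\sqrt{2y}.$$

Hence

$$i_k-1\leqslant\kappa(\gamma_k+\sqrt{\gamma_k}). \tag{3.3}$$

By (3.1), $\gamma_k\geqslant1/(16(1+h_k))$. If $\gamma_k\leqslant1$, then $1-e^{-\gamma_k/2}\geqslant\gamma_k/3$, and so

$$\sqrt{\gamma_k}\leqslant4\gamma_k(1+\sqrt{h_k})\leqslant4\gamma_k+12\big(\sqrt{h_k}-\sqrt{h_{k+1}}\big).$$

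The resulting bound on $\sqrt{\gamma_k}$ is also true when $\gamma_k>1$. The $\gamma_k$ sum to at most $\log(1/\varepsilon)$, so over the completed iterations

$$\sum_k(i_k-1)\leqslant\kappa\big(5\log(1/\varepsilon)+12\sqrt h\big).$$

In the final iteration, the last vertex but one satisfies (2.1) and has residual norm above $\varepsilon\|F_k\|$. Thus (3.3) holds with $\log(1/\varepsilon)$ in place of $\gamma_k$, which adds at most $3\kappa\log(1/\varepsilon)$.

Each failure of (2.2) at least halves $\Delta$, and $\Delta$ is doubled at most $K$ times. By Lemma 2.2 there are at most $K+\log_2\max\{1,8h\}$ failures. Each iteration, inner step and failure accounts for a bounded number of queries. □

Since $h\leqslant\kappa\sqrt h$ when $h\leqslant\kappa^2$, this proves both upper bounds in Theorem 1.2.

## 4 Lower Bounds for Linear and Underdetermined Systems

From now on $x_0=0$.

### 4.1 Reduction to Nested Subspaces

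We use a two-sided version of the standard resisting oracle [2, 12].

**Lemma 4.1** *Let $G:\mathbb R^{n_0}\to\mathbb R^{m_0}$ satisfy Assumption 1.1. Suppose there are subspaces $X_0\subset\dots\subset X_T\subset\mathbb R^{n_0}$ and $Y_0\subset\dots\subset Y_T\subset\mathbb R^{m_0}$ such that, for $t<T$, $x,v\in X_t$ and $w\in Y_t$,*

$$G(x)\in Y_{t+1},\qquad G'(x)v\in Y_{t+1},\qquad G'(x)^{\mathrm T}w\in X_{t+1}. \tag{4.1}$$

*Then for every deterministic algorithm making at most $T$ queries there is a mapping $F:\mathbb R^{n_0+2T+1}\to\mathbb R^{m_0+2T+1}$, with the same $\sigma,M,L$ and with $\|F(0)\|=\|G(0)\|$, on which the output $\hat x$ satisfies*

$$\|F(\hat x)\|\geqslant\inf_{x\in X_T}\|G(x)\|.$$

*Proof* We may assume that exactly $T$ queries are made. Put $\widehat G(x,y)=(G(x),\sigma y)$ for $y\in\mathbb R^{2T+1}$, and let $E_t$ be spanned by the first $2t$ coordinates of $y$. We take $F(x)=V\widehat G(U^{\mathrm T}x)$ and choose the orthogonal matrices $U,V$ gradually. After $t$ queries they are specified, as linear isometries, on $X_t\oplus E_t$ and $Y_t\oplus E_t$ respectively. The choice for $t=0$ is arbitrary.

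Let $(x,v,w)$ be the next query. Extend $U$ to $X_t\oplus E_{t+1}$ so that its range contains $x$ and $v$. Extend $V$ to $Y_t\oplus E_{t+1}$ so that its range contains $w$. Then extend them in any isometric way to $X_{t+1}\oplus E_{t+1}$ and $Y_{t+1}\oplus E_{t+1}$. By (4.1), all orthogonal completions of $U,V$ give the same answer to this query, and we return that answer.

At the end, use the last coordinate of $y$ to bring $\hat x$ into the range of $U$, and complete $U,V$. The first component of $U^{\mathrm T}\hat x$ lies in $X_T$, which gives the bound. □

The following linear bound is known [4, 12]. We include a proof in our setting.

**Lemma 4.2** *For $\kappa\geqslant2$, $h>0$ and $0<\varepsilon<1$, we have $Q\geqslant Q_{\rm sq}\geqslant\frac\kappa4\log(1/\varepsilon)$.*

*Proof* Let $\varrho=(\kappa-1)/(\kappa+1)$ and suppose $\varrho^T>\varepsilon$. Take $n_0=k_0+T$. Let $Se_i=e_{i+1}$ for $i<n_0$ and $Se_{n_0}=0$. The matrix $B=\frac{\kappa+1}2(I-\varrho S)$ has singular values in $[1,\kappa]$. Put $y_i=\varrho^{n_0-i}$ and $\bar y=(y_1,\dots,y_{k_0},0,\dots,0)$.

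The mapping $G(x)=Bx-\bar y$ admits any $L>0$. It satisfies (4.1) with $X_t=Y_t=\operatorname{span}\{e_i:i<k_0+t\}$. For $x\in X_T$ we have $y^{\mathrm T}Bx=0$, and hence

$$\frac{\|G(x)\|}{\|G(0)\|}\geqslant\frac{\|\bar y\|}{\|y\|}\geqslant\varrho^T\sqrt{1-\varrho^{2k_0}}.$$

This exceeds $\varepsilon$ for large $k_0$, so $T$ queries do not suffice. The claim follows from $\log(1/\varrho)\leqslant4/\kappa$. □

### 4.2 Linear Links

Fix positive integers $N$ and $q$. Write $x=(x^1,\dots,x^N)$ with $x^k\in\mathbb R^{3q}$, and define

$$a_k=\frac1{\sqrt q}\sum_{i=1}^{q}x_i^k,\qquad b_k=\frac1{\sqrt q}\sum_{i=2q+1}^{3q}x_i^k,\qquad (Dx)^k_i=3q\sqrt N\,(x^k_{i+1}-x^k_i)\quad(1\leqslant i<3q).$$

The linear map $x\mapsto(a,b)$ has orthonormal rows. The matrix $D$ has full row rank, and its kernel consists of the vectors that are constant on each block. The singular values of the difference matrix on $3q$ points lie between $2\sin(\pi/(6q))\geqslant2/(3q)$ and $2$. So, if $x^\perp$ is the component of $x$ orthogonal to $\ker D$,

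$$\|D\|\leqslant6q\sqrt N,\qquad \|Dx\|\geqslant2\sqrt N\,\|x^\perp\|. \tag{4.2}$$

On $\ker D$ we have $a=b$ and $\|x\|=\sqrt3\|a\|$. For general $x$ it follows that $\|a-b\|\leqslant\sqrt2\|x^\perp\|$ and $\|x\|\leqslant\sqrt3\|a\|+(1+\sqrt3)\|x^\perp\|$. Hence

$$\sum_k|a_k-b_k|\leqslant\sqrt N\|a-b\|\leqslant\|Dx\|,\qquad \|x\|\leqslant2\|a\|+2\|Dx\|. \tag{4.3}$$

The nonlinear equations will disclose $a_{k+1}$ only after $b_k$ has moved. An algorithm can get from $a_k$ to $b_k$ only by crossing the middle of block $k$.

**Definition 4.3** A $C^1$ mapping $\Phi:\mathbb R^{2N}\to\mathbb R^r$, with $1\leqslant r\leqslant N$ and $\Phi(0)=0$, is a *core* if it has the following properties.

(i) If $b_N=0$, then $\Phi_1(a,b)\leqslant5N+\sum_k|a_k-b_k|$.

(ii) Let $1\leqslant k\leqslant N$, and take a point with $a_i=0$ for $i>k$ and $b_i=0$ for $i\geqslant k$. At this point, each component $\Phi_i$ with $i\leqslant k$ has zero partial derivatives in all these variables. Each component $\Phi_i$ with $i>k$ vanishes and has the same gradient as the coordinate function $a_i$.

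To a core we attach the mapping

$$G(x)=\big(\Phi(a,b)-20Ne_1,\ Dx\big). \tag{4.4}$$

It has $\|G(0)\|=20N$, and it is square exactly when $r=N$.

**Lemma 4.4** *For any core, $G$ satisfies (4.1) with $T=Nq-1$ and suitable subspaces. Moreover, $\|G(x)\|>\frac12\|G(0)\|$ on $X_T$.*

*Proof* Write $t=(k-1)q+i$ with $0\leqslant i<q$. Let $X_t$ be spanned by the blocks before block $k$ and the first $q+i$ coordinates of block $k$. Let $Y_t$ be spanned by the first $\min\{k,r\}$ outputs of $\Phi$, the outputs of $D$ in the blocks before block $k$, and its first $q+i$ outputs in block $k$.

Every $x\in X_t$ meets the hypothesis of (ii). So $G(x)$ and $G'(x)v$ lie in $Y_t$ for $v\in X_t$. For $w\in Y_t$, the contribution of $\Phi$ to $G'(x)^{\mathrm T}w$ lies in $X_t$. The contribution of $D$ reaches at most one further coordinate of block $k$. This proves (4.1).

On $X_T$ we have $b_N=0$. By (i) and (4.3), $(20N-\Phi_1)+\|Dx\|\geqslant15N$. Hence $\|G(x)\|\geqslant15N/\sqrt2>10N$. □

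By Lemma 4.1, at least $Nq$ queries are needed to halve the residual for problems with the constants of $G$. It remains to construct cores with good constants. We use the functions

$$p(s)=\begin{cases}0,&s\leqslant0,\\ s^2/2,&0\leqslant s\leqslant1,\\ s-1/2,&s\geqslant1,\end{cases}\qquad \chi(s)=p(s)-p(s-1).$$

Their derivatives are $1$-Lipschitz and take values in $[0,1]$. We have $s-\frac12\leqslant p(s)\leqslant\max\{s,0\}$. Also, $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[2,\infty)$.

### 4.3 Underdetermined Systems

**Theorem 4.5** *If $\kappa\geqslant2$ and $1\leqslant h\leqslant\kappa^2$, then $Q(\kappa,h,\frac12)\geqslant c\,\kappa\sqrt h$.*

*Proof* Take $r=1$. With the convention $\chi(b_0)=1$, put

$$\Phi=\sum_{k=1}^N\Big[\chi(b_{k-1})(1+\tanh a_k)+p\big(a_k-p(b_k-2)\big)-p(-a_k)\Big]+p(b_N)-1.$$

The first term in the bracket is a gate of the type used in [2]. The other two keep the derivative away from zero when $a_k$ and $b_k$ differ.

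Clearly $\Phi(0)=0$. The bracket is at most $2+|a_k-b_k|+5/2$, which gives (i). Property (ii) follows from $\chi(0)=\chi'(0)=0$ and $p'=0$ on $(-\infty,0]$.

Each term has a bounded, Lipschitz gradient and depends on at most two variables. Each variable occurs in at most three terms. Hence $\nabla\Phi$ is $C$-Lipschitz and $\|\nabla\Phi\|\leqslant C\sqrt N$.

Every term has a nonnegative derivative along each direction $\partial_{a_k}+\partial_{b_k}$. If $k$ is the first index with $b_k\leqslant2$, then

$$(\partial_{a_k}+\partial_{b_k})\Phi\geqslant1-\tanh^2a_k+\min\{|a_k|,1\}\geqslant1.$$

If there is no such index, the term $p(b_N)$ gives the same bound for $k=N$. So at every $x$ there is a unit vector $z\in\ker D$ along which $\Phi$ has derivative at least $1/\sqrt3$.

To solve $G'(x)v=(y_0,y)$, take the solution of $Dv=y$ orthogonal to $\ker D$. By (4.2) its norm is at most $\|y\|/(2\sqrt N)$, so it contributes at most $C\|y\|$ to the first equation. Correcting that equation by a multiple of $z$ gives a solution with $\|v\|\leqslant C\|(y_0,y)\|$.

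Thus Assumption 1.1 holds with $\sigma=c$, $L=C$ and $M=Cq\sqrt N$. For an absolute constant $C_1\geqslant1$, the condition number of $G$ is at most $C_1q\sqrt N$ and its Kantorovich number is at most $C_1^2N$.

If $h\geqslant C_1^2$, choose $N=\lfloor h/C_1^2\rfloor$ and $q=\lfloor\kappa/(C_1\sqrt N)\rfloor$. Then $q\geqslant1$ because $h\leqslant\kappa^2$, and Lemmas 4.1 and 4.4 give $Q\geqslant Nq\geqslant c\kappa\sqrt h$. If $h<C_1^2$, Lemma 4.2 suffices. □

For $\varepsilon\leqslant\frac12$, the quantity $Q(\kappa,h,\varepsilon)$ is at least the average of the bounds in Lemma 4.2 and Theorem 4.5. This proves (1.2).

## 5 Lower Bound for Square Systems

We now need a core with $N$ components. It is built on a binary tree, where each node has a counter for the progress made below it. While the left subtree is unfinished, an additional equation holds the right counter in place. Once the left subtree is finished, the same equation nearly freezes the left counter, and progress passes to the right.

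This exchange amplifies a change in the node's counter by at most $1+O(1/\log N)$. Since the tree has only $\log_2N$ levels, the accumulated factor is bounded.

### 5.1 Construction

Let $\ell\geqslant2$ be an integer, and put

$$N=2^\ell,\qquad \delta=1/\ell,\qquad A_j=(2+3\delta)^j,\qquad w_j=\delta A_j.$$

For $0\leqslant j\leqslant\ell$ we have $2^j\leqslant A_j\leqslant e^{3/2}2^j\leqslant5\cdot2^j$.

Take the complete binary tree with leaves $1,\dots,N$ from left to right. Leaves have height $0$. Each node carries two functions $\alpha,\beta$ of the variables at its leaves. At leaf $k$ these are $\alpha=a_k$ and $\beta=b_k$.

At a node of height $j+1$, let the subscripts $-$ and $+$ refer to the left and right child. Define

$$\tau=\frac{\beta_--A_j}{w_j},\qquad s=w_j\,p(\tau-2),\qquad \mu=\delta w_j\big(1-\chi(\tau)\big)\tanh\frac{\alpha_+}{\delta w_j}, \tag{5.1}$$

$$\alpha=\alpha_-+\alpha_+-s-\mu,\qquad \beta=\beta_-+\beta_+-s-\mu,\qquad u=\alpha_+-\sqrt\ell\,s. \tag{5.2}$$

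The term $s$ caps the contribution of the left child. The term $\mu$ hides the right child until the left one is finished.

At every node, $\zeta=\alpha-\beta$ is the sum of $a_k-b_k$ over the leaves below it. In particular, $\zeta$ is linear.

The *index* of an internal node is the first leaf of its right child. The indices run through $2,\dots,N$, each exactly once. Let $\Phi_1$ be the function $\alpha$ at the root. For $i\geqslant2$, let $\Phi_i$ be the function $u$ at the node of index $i$.

A dot denotes the derivative in a fixed direction $(\dot a,\dot b)$. If $\tau\leqslant2$, then $s=\dot s=0$, and

$$\dot\alpha=\dot\alpha_-+\xi\dot\beta_-+\omega\dot\alpha_+,\qquad \dot u=\dot\alpha_+,\qquad\text{with }|\xi|\leqslant\delta,\ \ 0\leqslant\omega\leqslant1. \tag{5.3}$$

Here $\xi=-\partial\mu/\partial\beta_-$ and $\omega=1-\partial\mu/\partial\alpha_+$. If $\tau\geqslant2$, then $\mu=\dot\mu=0$, and with $\theta=p'(\tau-2)\in[0,1]$,

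$$\dot\alpha=\dot\alpha_--\theta\dot\beta_-+\dot\alpha_+,\qquad \dot u=\dot\alpha_+-\sqrt\ell\,\theta\dot\beta_-. \tag{5.4}$$

### 5.2 Properties of the Construction

**Lemma 5.1** *The mapping $\Phi$ is a core.*

*Proof* We first show that

$$\beta\leqslant A_j\quad\text{at every node of height $j$ whose last leaf $k$ has } b_k=0. \tag{5.5}$$

This is clear for $j=0$. At a node of height $j+1$ we have $s\geqslant\beta_--A_j-\frac52w_j$ and $|\mu|\leqslant\frac12w_j$. By induction,

$$\beta\leqslant A_j+3w_j+\beta_+\leqslant2A_j+3w_j=A_{j+1}.$$

Property (i) follows from (5.5) at the root, since $\Phi_1=\beta+\zeta$ and $A_\ell\leqslant5N$.

Now take a point as in (ii), and a node of index $i>k$. The last leaf of its left child is $i-1\geqslant k$, so $\tau\leqslant0$ by (5.5). Thus $s$ and $\chi(\tau)$ vanish, together with their derivatives.

We claim that $\alpha_+=0$ and $\dot\alpha_+=\dot a_i$ at every such node. Where the claim holds, (5.1) gives $\mu=0$ and $\dot\mu=\dot\alpha_+$, and hence

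$$\alpha=\alpha_-,\qquad \dot\alpha=\dot\alpha_-,\qquad u=0,\qquad \dot u=\dot a_i. \tag{5.6}$$

The claim follows by induction on the height. All internal nodes of the right subtree have index above $k$, so (5.6) applies along its leftmost branch. That branch ends at leaf $i$, where $a_i=0$. This proves (ii) for the components with $i>k$. Taking $k=1$ and $a_1=0$ also shows that $\Phi(0)=0$.

Finally, consider the nodes whose first leaf is at most $k$. We show by induction on the height that $\dot\alpha$ involves only $\dot a_1,\dots,\dot a_k$ and $\dot b_1,\dots,\dot b_{k-1}$. This is clear at leaves. At a node of index above $k$, it follows from $\dot\alpha=\dot\alpha_-$.

At a node of index at most $k$, the left child has only leaves below $k$, so $\dot\alpha_-$ and $\dot\beta_-$ have the required form. The induction hypothesis applies to $\dot\alpha_+$. By (5.3) and (5.4), both $\dot\alpha$ and $\dot u$ have the required form. This proves (ii) for $\Phi_1,\dots,\Phi_k$. □

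**Lemma 5.2** *We have $\|\Phi'\|\leqslant C\sqrt{\ell N}$ everywhere, and $\Phi'$ is $C\ell^4$-Lipschitz.*

*Proof* Put $\xi=-\partial(s+\mu)/\partial\beta_-$ and $\omega=1-\partial\mu/\partial\alpha_+$. Both (5.3) and (5.4) take the form

$$\nabla\alpha=\nabla\alpha_-+\xi\nabla\beta_-+\omega\nabla\alpha_+=(1+\xi)\nabla\alpha_--\xi\nabla\zeta_-+\omega\nabla\alpha_+, \tag{5.7}$$

with $-1\leqslant\xi\leqslant\delta$ and $0\leqslant\omega\leqslant1$. We have $|1+\xi|+|\xi|\leqslant1+2\delta$, and the two children depend on disjoint sets of variables. By induction, each partial derivative of $\alpha$ at height $j$ is at most $(1+2\delta)^j\leqslant e^2$ in absolute value. So at height $j$,

$$\|\nabla\alpha\|\leqslant C2^{j/2},\qquad \|\nabla\beta\|\leqslant C2^{j/2},\qquad \|\nabla u\|\leqslant C\sqrt\ell\,2^{j/2}. \tag{5.8}$$

Rows of $\Phi'$ belonging to different nodes of the same height have disjoint supports. Hence $\|\Phi'\|^2\leqslant C\sum_{j\leqslant\ell}\ell2^j\leqslant C\ell N$.

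Let $H_j$ be the largest Lipschitz constant of $\nabla\alpha$ at height $j$, so that $H_0=0$. It also serves for $\nabla\beta$, because $\zeta$ is linear. At height $j+1$, the gradient of $s+\mu$ with respect to $(\beta_-,\alpha_+)$ has Lipschitz constant at most $C/(\delta w_j)\leqslant C\ell^22^{-j}$. By (5.8), $\xi$ and $\omega$ are therefore $C\ell^22^{-j/2}$-Lipschitz functions of $(a,b)$.

Compare (5.7) at two points at distance $\rho$. The changes in $\xi$ and $\omega$ contribute at most $C\ell^2\rho$, by (5.8). The changes in $\nabla\alpha_-$ and $\nabla\alpha_+$ have coefficients $1+\xi$ and $\omega$. They depend on, and are supported on, disjoint sets of variables, so together they contribute at most $(1+\delta)H_j\rho$. Thus

$$H_{j+1}\leqslant(1+\delta)H_j+C\ell^2,$$

and $H_j\leqslant C\ell^3$ for all $j\leqslant\ell$.

At height $j+1$, the Lipschitz constant of $\nabla u$ is at most

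$$(1+\sqrt\ell)H_j+C\sqrt\ell\,2^j/w_j\leqslant C\ell^{7/2}.$$

By disjointness, the same bound holds in spectral norm for the matrix of all rows $\nabla u$ of one height. Stacking the $\ell$ heights and the row $\nabla\Phi_1$ gives $C\ell^4$. □

The next lemma is the central estimate. It holds at every point, whatever the state of the nodes and however far $a$ is from $b$.

**Lemma 5.3** *The square mapping $G$ in (4.4) satisfies $\|G'(x)\dot x\|\geqslant c\,\ell^{-1/2}\|\dot x\|$ for all $x$ and $\dot x$.*

*Proof* We claim that at every internal node

$$\|(\dot\alpha_-,\dot\alpha_+)\|\leqslant(1+2\delta)|\dot\alpha|+3|\dot u|+3|\dot\zeta_-|. \tag{5.9}$$

In case (5.3), substituting $\dot\beta_-=\dot\alpha_--\dot\zeta_-$ gives

$$\dot\alpha_+=\dot u,\qquad \dot\alpha_-=\frac{\dot\alpha+\xi\dot\zeta_--\omega\dot u}{1+\xi}.$$

Then (5.9) follows from $1/(1-\delta)\leqslant1+2\delta\leqslant2$.

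In case (5.4), the same substitution gives

$$(\dot\alpha_-,\dot\alpha_+)=(\dot\zeta_-,\dot u)+\frac{\dot\alpha-\dot u-\dot\zeta_-}{1-\theta+\theta\sqrt\ell}\,\big(1,\theta\sqrt\ell\big).$$

By convexity of the norm,

$$\big\|(1,\theta\sqrt\ell)\big\|\leqslant1-\theta+\theta\sqrt{1+\ell}\leqslant(1+\delta)\big(1-\theta+\theta\sqrt\ell\big).$$

This proves (5.9) in the second case too.

Let $R_j$ and $U_j$ be the Euclidean norms of the values $\dot\alpha$ and $\dot u$, respectively, over the nodes of height $j$. By the Cauchy–Schwarz inequality, the corresponding norm of the values $\dot\zeta$ is at most $2^{j/2}\|\dot a-\dot b\|$. Minkowski's inequality and (5.9) give

$$R_j\leqslant(1+2\delta)R_{j+1}+3U_{j+1}+3\cdot2^{j/2}\|\dot a-\dot b\|.$$

Here $R_0=\|\dot a\|$, $R_\ell=|\dot\Phi_1|$ and $(1+2\delta)^\ell\leqslant e^2$. Therefore

$$\|\dot a\|\leqslant C\Big(|\dot\Phi_1|+\sum_{j=1}^\ell U_j+\sqrt N\|\dot a-\dot b\|\Big)\leqslant C\big(\sqrt\ell\,\|\dot\Phi\|+\|D\dot x\|\big),$$

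where the last step uses (4.3). Finally, (4.3) also gives $\|\dot x\|\leqslant2\|\dot a\|+2\|D\dot x\|$, and $G'(x)\dot x=(\dot\Phi,D\dot x)$. □

### 5.3 The Lower Bound

**Theorem 5.4** *If $\kappa\geqslant2$ and $1\leqslant h\leqslant\kappa^2$, then*

$$Q_{\rm sq}\Big(\kappa,h,\frac12\Big)\geqslant\frac{c\,\kappa\sqrt h}{\log^3(2h)}.$$

*Proof* Suppose $q\geqslant\sqrt\ell$. By Lemmas 5.2 and 5.3 and (4.2), the square mapping $G$ satisfies Assumption 1.1 with

$$\sigma=c/\sqrt\ell,\qquad M=Cq\sqrt N,\qquad L=C\ell^4.$$

Recall that $\|G(0)\|=20N$. So, for an absolute constant $C_2\geqslant1$, the condition number of $G$ is at most $C_2q\sqrt{\ell N}$ and its Kantorovich number is at most $C_2^2\ell^5N$.

If $h<128C_2^2$, the theorem follows from Lemma 4.2. Otherwise let $\ell\geqslant2$ be the largest integer with $C_2^2\ell^52^\ell\leqslant h$, and put

$$q=\Big\lfloor\frac{\kappa}{C_2\sqrt{\ell N}}\Big\rfloor.$$

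Since $\kappa\geqslant\sqrt h$, we have $q\geqslant\ell^2$. Hence $G$ has condition number at most $\kappa$ and Kantorovich number at most $h$. Maximality of $\ell$ gives $h\leqslant64C_2^2\ell^5N$.

The mapping produced by Lemma 4.1 is square because $G$ is. By Lemmas 4.1, 4.4 and 5.1,

$$Q_{\rm sq}\geqslant Nq\geqslant\frac{\kappa\sqrt N}{2C_2\sqrt\ell}\geqslant\frac{\kappa\sqrt h}{16C_2^2\ell^3}.$$

Since $\ell\leqslant\log_2h$, the theorem follows. □

Theorem 5.4 and Lemma 4.2 give the lower bound in (1.3). This completes the proof of Theorem 1.2.

## 6 Concluding Remarks

The nonlinear examples have dimension at most $5Nq$, which is proportional to the number of queries they force. In much smaller dimensions, finite termination of the inner iteration can lower the cost. All results assume exact arithmetic.

Three questions remain open here. We do not know whether the factor $\log^3(2h)$ in (1.3) can be removed. The nonlinear lower bounds are proved only for deterministic algorithms. For $h>\kappa^2$, Theorem 3.2 still applies and gives the cost $O(h+\kappa\log(1/\varepsilon))$, but we have not proved a matching lower bound in that range.
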